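# Message-passing for graph-structured linear programs: MAP certificates in a nearly optimal number of rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

When the linear programming (LP) relaxation of a maximum a posteriori (MAP) problem has a unique optimum that is integral, rounding the iterates of a proximal method eventually yields the MAP configuration with a certificate of optimality. This paper determines, up to one logarithmic factor, how many rounds of local message-passing are needed. Our bounds depend on the margin $\gamma$, the least loss in LP objective per unit of disagreement with the optimum. For a model with $m$ labels and edge set $E$, we give a single-loop entropic scheme whose rounded iterates are certified optimal after $O(\gamma^{-1}\log^2(m|E|))$ rounds. Each round takes linear time, and the scheme does not need to know $\gamma$. On grids, $O(\gamma^{-1}\log^2(m/\gamma))$ rounds suffice, whatever the size of the grid. We prove that every distributed algorithm needs $\Omega(\gamma^{-1}\log(\gamma|E|))$ rounds in the worst case. For binary models, a quadratic scheme attains this bound whenever $|E|\ge\gamma^{-2}$. We also give explicit bounds for the exact entropic proximal sequence, and a local recovery guarantee for relaxations that are not tight.

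## 1 Introduction

Finding a most probable configuration of a discrete Markov random field, known as the MAP problem, is NP-hard in general. A standard approach relaxes it to a linear program over locally consistent pseudomarginals (Wainwright et al., 2005). This LP is as hard as general linear programming in the worst case (Průša and Werner, 2015). Large instances are usually attacked by message-passing, in which each node communicates only with its neighbors.

Ravikumar, Agarwal and Wainwright (2010) showed that such a solver can be stopped early. Their Theorem 1 states that a consistent rounding of an exact proximal iterate is a MAP configuration. Their Corollary 1 bounds the number of iterations until this happens, provided that the LP optimum is unique and integral. That bound contains unspecified instance-dependent constants, and it counts only outer iterations, each of which solves a convex program on the whole graph.

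Lee, Pacchiano and Jordan (2020), building on Weed (2018), gave the first bounds on the total number of updates that smooth message-passing needs for exact recovery. Lee, Pacchiano, Bartlett and Jordan (2020) improved them by acceleration, and theirs are the best such bounds known to us. They use an inverse temperature of order $|E|\log(m|E|)/\Delta$, where $\Delta$ is the gap between the two best vertices of the LP. The resulting update counts are polynomial but superlinear in the size of the graph.

General first-order methods can exploit sharpness of the optimum (Burke and Ferris, 1993). Restarted primal-dual methods converge linearly, at a rate set by Euclidean error-bound constants (Applegate et al., 2023). For functions on $\mathbb R^d$ that are sharp in the $\ell_1$-norm with condition number $\kappa$, Ding and Wang (2023) reach accuracy $\epsilon$ in $O(\kappa^2\log d\,\log(1/\epsilon))$ iterations. Here $\kappa$ plays the role of our $1/\gamma$. The dependence on it is quadratic, and every step computes a norm of the whole vector, so the method is not local.

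Our first contribution is a local algorithm that certifies the MAP configuration in a number of rounds nearly linear in $1/\gamma$ and polylogarithmic in the size of the graph. On graphs of polynomial growth, the size does not enter at all. The assumption is the same as in the work above, since the margin is positive exactly when the LP optimum is unique and integral. Our second contribution is a lower bound for all distributed algorithms, together with a matching algorithm for binary models.

| Models with margin $\gamma$ | Rounds sufficient | Rounds necessary in the worst case |
|---|---|---|
| All graphs | $O(\gamma^{-1}\log^2(m\lvert E\rvert))$ | $\Omega(\gamma^{-1}\log(\gamma\lvert E\rvert))$ |
| Subgraphs of $\mathbb Z^2$ | $O(\gamma^{-1}\log^2(m/\gamma))$ | $\Omega(\gamma^{-1}\log(1/\gamma))$ |
| All graphs, $m=2$ | $O(\gamma^{-1}\log(\lvert E\rvert/\gamma))$ | $\Omega(\gamma^{-1}\log(\gamma\lvert E\rvert))$ |

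Several ingredients come from earlier work. Our proximal function is the area-convex regularizer of Sherman (2017), in the form used by Jambulapati, Sidford and Tian (2019). Jambulapati, Jin, Sidford and Tian (2022) added it to a saddle-point problem to obtain linear convergence. Our extrapolation step follows Chambolle and Pock (2011) and Malitsky and Tam (2020). Exponentially decaying weights are a classical device for proving locality (Agmon, 1982). Locality in optimization has been studied under curvature assumptions by Rebeschini and Tatikonda (2019) and Shin et al. (2022).

The main new step is an energy inequality for each edge separately. It couples neighboring edges only through a conserved flux, and this flux is bounded by the mass on wrong labels. The margin can therefore absorb the flux, which makes the whole analysis local.

Section 2 introduces the margin, and Section 3 describes the algorithms. Section 4 states and proves the rounding guarantees. Section 5 contains the lower bounds, and Section 6 discusses what remains open.

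## 2 Background

Let $G=(V,E)$ be a finite graph without isolated nodes, and let $\mathcal X$ be a set of $m\ge2$ labels. A *region* $c$ is a node or an edge. For $e=\{s,t\}$, write $[e]=\{e,s,t\}$. The MAP problem is to maximize
$$F(x;\theta)=\sum_c\theta_c(x_c)\qquad\text{over }x\in\mathcal X^V.$$

Let $\mu=(\mu_c)$ be a collection of probability tables, and let $q_{es}(\mu)$ be the marginal of $\mu_e$ at its endpoint $s$. The local polytope $\mathbb L(G)$ consists of those $\mu$ with $q_{es}(\mu)=\mu_s$ for all $s\in e$. The LP relaxation maximizes $\langle\theta,\mu\rangle$ over $\mathbb L(G)$. Given a configuration $x^*$, we write $\mu^*$ for its indicator vector and put
$$\varepsilon_c(\mu)=1-\mu_c(x_c^*).$$
Shannon entropy is denoted by $H$. Products, quotients and squares of vectors are entrywise.

**Weights and messages.** Let $\delta_e=\max\theta_e-\min\theta_e$ be the oscillation of $\theta_e$. Fix positive weights with
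$$\alpha_e\ge2\delta_e,\qquad \alpha_s=\sum_{e\ni s}\alpha_e .$$
The weights are *uniform* if $\alpha_e=\alpha:=2\max_{e'}\delta_{e'}$ for all $e$, which we take to be positive. For a family of vectors $g_{es}\in\mathbb R^m$, write $\bar g_s=\alpha_s^{-1}\sum_{e\ni s}\alpha_eg_{es}$.

Messages $\lambda_{es}\in\mathbb R^m$ define the reparameterization
$$\theta^\lambda_s=\theta_s+\alpha_s\bar\lambda_s,\qquad
\theta^\lambda_e(x_s,x_t)=\theta_e(x_s,x_t)-\alpha_e\lambda_{es}(x_s)-\alpha_e\lambda_{et}(x_t).$$
It satisfies $F(\cdot\,;\theta^\lambda)=F(\cdot\,;\theta)$.

**Margin.** We say that $\theta$ has *margin* $\gamma\in(0,\frac12]$ at $x^*$ if
$$\langle\theta,\mu^*-\mu\rangle\ \ge\ \gamma\sum_c\alpha_c\,\varepsilon_c(\mu)\qquad\text{for all }\mu\in\mathbb L(G). \tag{1}$$
This implies that $\mu^*$ is the unique LP optimum. The next lemma gives the converse, and a dual form of the condition.

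**Lemma 1.**

*(a) If $\mu^*$ is the unique LP optimum and every other vertex is worse by at least $\Delta>0$, then $\theta$ has margin $\min\{\frac12,\ \Delta/(3\sum_e\alpha_e)\}$.*

*(b) If $\theta$ has margin $\gamma$ at $x^*$, then there are messages $\lambda^*$ such that*
$$\theta_c^{\lambda^*}(x_c^*)-\theta_c^{\lambda^*}(x_c)\ge\gamma\alpha_c\qquad\text{for all }c\text{ and }x_c\ne x_c^*, \tag{2}$$
$$\lambda^*_{es}(x_s^*)=0,\qquad\|\lambda^*_{es}\|_\infty\le1\qquad\text{for all }s\in e. \tag{3}$$

*Proof.* Inequality (1) is affine in $\mu$, so it can be checked at the vertices. Since $\sum_c\alpha_c=3\sum_e\alpha_e$, this proves (a).

For (b), let $\theta'_c=\theta_c+\gamma\alpha_c\,\mathbb I[x_c\neq x_c^*]$. By (1), $\mu^*$ is LP-optimal for $\theta'$. LP duality gives messages $\lambda$ with $\sum_c\max(\theta')^{\lambda}_c=F(x^*;\theta')$. Hence $x^*_c$ maximizes each table $(\theta')^\lambda_c$, which is (2). Subtracting constants, we may assume $\lambda_{es}(x^*_s)=0$.

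Fix $e=\{s,t\}$ and let $f=(\theta'_e-\theta'_e(x^*_e))/\alpha_e$. This table has oscillation at most one, and $-1\le\min f\le0$. Condition (2) on $e$ reads $f(j,k)\le\lambda_{es}(j)+\lambda_{et}(k)$. Taking $k=x_t^*$ or $j=x^*_s$ shows that all entries of both messages are at least $\min f$.

Now replace both messages by their entrywise minimum with $1$. If either term of $\lambda_{es}(j)+\lambda_{et}(k)$ changes, the new sum is at least $1+\min f\ge\max f$. Thus (2) still holds on $e$. It also persists at the nodes, because only entries at wrong labels were lowered. ∎

The bound in (a) can lose a factor of order $|E|$. Indeed, $\Delta$ never exceeds the loss from changing one label, whereas $\gamma$ can be constant on arbitrarily large graphs (see Section 5).

**Local volume.** Let $d(e,e')$ be the distance in the line graph of $G$, so that distinct edges sharing a node are at distance one. Given an edge $e_0$, define
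$$w_e=\frac{\alpha_e}{\alpha_{e_0}}\exp\Big(-\frac{\gamma\, d(e,e_0)}{20}\Big),\qquad \Lambda=\max_{e_0}\sum_ew_e. \tag{4}$$
For uniform weights, $\Lambda\le|E|$.

We say that $G$ has *polynomial growth* if every line-graph ball of radius $r$ contains at most $C_0(r+1)^p$ edges. For uniform weights, summation by parts with $q=\exp(-\gamma/20)$ then gives
$$\Lambda\le C_0(1-q)\sum_{r\ge0}(r+1)^pq^r\le \frac{C_0\,p!}{(1-q)^{p}}\le C_1\gamma^{-p},\qquad C_1:=21^pp!\,C_0. \tag{5}$$
Subgraphs of $\mathbb Z^p$ have polynomial growth.

## 3 Proximal minimization schemes

### 3.1 The entropic proximal sequence

Let $D_\alpha(\mu\|\mu')=\sum_c\alpha_c\mathrm{KL}(\mu_c\|\mu'_c)$. The weighted entropic scheme of Ravikumar et al. (2010) starts from uniform tables and, for steps $\omega^n>0$, sets
$$\mu^{n+1}=\arg\min_{\mu\in\mathbb L(G)}\Big\{-\langle\theta,\mu\rangle+\frac1{\omega^n}D_\alpha(\mu\|\mu^n)\Big\}. \tag{6}$$
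Each step requires an inner loop of Bregman projections.

### 3.2 A single-loop entropic scheme

Our main algorithm replaces the inner loop by one clipped message update. Its tables $\mu^n$ need not lie in $\mathbb L(G)$. Define the residual and the mass of each marginalization constraint by
$$r_{es}(\mu)=\mu_s-q_{es}(\mu),\qquad a_{es}(\mu)=\mu_s+q_{es}(\mu),$$
and write $r^n=r(\mu^n)$ and $a^n=a(\mu^n)$. Also define the tables
$$S_s(\lambda)=\frac1{\alpha_s}\sum_{e\ni s}\alpha_e\lambda_{es}^2,\qquad S_e(\lambda)(x_s,x_t)=\lambda_{es}(x_s)^2+\lambda_{et}(x_t)^2 .$$
Throughout, $\beta=1/100$, and $\operatorname{clip}$ is entrywise projection onto $[-1,1]$.

**Algorithm 1 (Single-loop entropic messages).** Given a sequence $1\le L_1\le L_2\le\cdots$, put $\tau_n=\min\{\frac12,L_n/n\}$ and $\rho_n=1-\tau_n$. Initialize $\lambda^0=0$ and $u^0=0$, and let $\mu^{-1}=\mu^0$ be uniform. For $n=1,2,\dots$, compute
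$$v^n=\rho_na^{n-2}\lambda^{n-1}-r^{n-1}-\rho_n(r^{n-1}-r^{n-2}),\qquad \lambda^n=\operatorname{clip}(v^n/a^{n-1}), \tag{7a}$$
$$u^n_c=\rho_nu_c^{n-1}+\beta\,\theta_c^{\lambda^n}/\alpha_c, \tag{7b}$$
$$\mu^n_c\ \propto\ \exp\big(u_c^n-\tfrac\beta2S_c(\lambda^n)\big). \tag{7c}$$
Round by choosing $x^n_s\in\arg\max u_s^n$ at each node.

We call $x^n$ *consistent* if $x^n_e$ maximizes $u_e^n$ for every edge $e$.

If both endpoints of an edge keep a copy of its variables, one iteration takes one round of communication, in which each node sends its $m$ pseudomarginals to its neighbors. An iteration costs $O(m^2|E|)$ operations, counting an exponential as one operation. Consistency is tested edge by edge. Our round counts do not include collecting the outcomes of these tests at one location.

### 3.3 A quadratic scheme for binary models

Let $\mathcal X=\{-1,1\}$, use uniform weights, and orient the edges. Up to an additive constant,
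$$F(x;\theta)=\sum_sh_sx_s+\sum_{e=(s,t)}\sigma_e\kappa_ex_sx_t,$$
where $\sigma_e\in\{-1,1\}$ and $0\le\kappa_e\le\delta_e/2\le\alpha/4$. Define $(Ay)_e=y_s-\sigma_ey_t$. On configurations, $F$ agrees up to a constant with
$$P(y)=\langle h,y\rangle-\sum_e\kappa_e|(Ay)_e|.$$
Given $\gamma$, put $\nu=\gamma/4$ and
$$z_s(f)=\frac{(h-A^{\top}f)_s}{\alpha_s},\qquad \psi(z)=|z|+\frac{(\nu-|z|)_+^2}{2\nu},\qquad U(f)=\sum_s\alpha_s\psi(z_s(f)).$$
Minimizing $U$ over the box $\mathcal F=\{f:|f_e|\le\kappa_e\}$ is the dual problem with quadratic smoothing (Nesterov, 2005).

**Algorithm 2 (Quadratic messages).** Start from $f=0$. In each epoch, run $\lceil30/\gamma\rceil$ steps of FISTA (Beck and Teboulle, 2009) for $U$ on $\mathcal F$, starting from the current point. Use the norm $\|f\|^2=\sum_ef_e^2/\alpha$ and the step size $\nu/2$. After each epoch:

1. Set $x=\operatorname{sign}z(f)$, breaking ties arbitrarily.
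2. Obtain $f^\circ$ from $f$ by setting $f^\circ_e=\kappa_e\operatorname{sign}(Ax)_e$ wherever $(Ax)_e\neq0$.
3. Call $x$ *consistent* if $x_sz_s(f^\circ)\ge0$ for all $s$.

A gradient coordinate depends only on the two endpoints of an edge, and projection onto $\mathcal F$ is entrywise. Each FISTA step therefore takes one round and $O(|E|)$ operations.

## 4 Rounding with optimality guarantees

### 4.1 Optimality certificates for the single-loop scheme

Our main result is the following.

**Theorem 1 (MAP certificate in few rounds).** *Consider the iterates of Algorithm 1.*

*(a) For every $\theta$ and every $n\ge1$, a consistent $x^n$ is a MAP configuration.*

*(b) Suppose that $\theta$ has margin $\gamma$ at $x^*$. Then $x^n$ is consistent and equal to $x^*$ for every $n$ such that*
$$n\ge\frac{600L_n^2}{\gamma}\qquad\text{and}\qquad L_{\lceil n/3\rceil}\ge\log(25m^2\Lambda). \tag{8}$$

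The graph enters only through the local volume $\Lambda$. No bound on the degrees or on the node potentials is assumed. The following two schedules require no knowledge of $\gamma$.

**Corollary 1.** *Suppose that the weights are uniform and that $\theta$ has margin $\gamma$.*

*(a) On any graph, take $L_n=\log(25m^2|E|)$. Then $x^n$ is a certified MAP configuration for all*
$$n\ \ge\ 600\,\gamma^{-1}\log^2(25m^2|E|).$$
*Reaching such an iterate takes $O(m^2|E|\gamma^{-1}\log^2(m|E|))$ operations.*

*(b) On a graph of polynomial growth, take $L_n=\log(25m^2C_1n^p)$. Then $x^n$ is a certified MAP configuration for all*
$$n\ \ge\ C\gamma^{-1}\log^2(m/\gamma),$$
*where $C$ depends only on $C_0$ and $p$.*

*Proof.* Part (a) follows from $\Lambda\le|E|$. In (b), the second condition in (8) holds for $n\ge3/\gamma$ by (5). Since $L_n=O(\log(mn))$, the first holds throughout the stated range when $C$ is large enough. ∎

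By Lemma 1(a), we may always take $1/\gamma\le 2+3\alpha|E|/\Delta$. Under the hypotheses of the earlier recovery results, the total work is thus at most $O\big(m^2|E|(1+\alpha|E|/\Delta)\log^2(m|E|)\big)$. For constant margin it is nearly linear in the input size, and on grids it is linear in $|E|$.

### 4.2 Proof of Theorem 1

The proof has two steps. We establish an energy inequality on each edge, and we sum these inequalities with the weights (4). Both steps involve the following quantity. For probability tables $\mu$, vectors $g=(g_{es})$ and $B>0$, define
$$J_{es}=\langle g_{es}-\bar g_s,\ \mu_s-\mu_s^*\rangle,$$
$$\Gamma_e(\mu,g,B)=\sum_{c\in[e]}\big(H(\mu_c)-B\gamma\,\varepsilon_c(\mu)\big)+B\sum_{s\in e}J_{es}.$$
The terms $J_{es}$ are the flux between neighboring edges.

**Lemma 2 (Localization).** *If $\|g_{es}\|_\infty\le5/2$ for all $s\in e$, then for every choice of $e_0$,*
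$$\sum_ew_e\Gamma_e(\mu,g,B)\le2m^2\Lambda\exp(-B\gamma/2).$$

*Proof.* Fix a node $s$. We have $\sum_{e\ni s}\alpha_eJ_{es}=0$. Also $|J_{es}|\le10\varepsilon_s(\mu)$, because $\|\mu_s-\mu_s^*\|_1=2\varepsilon_s(\mu)$.

Let $\phi_e=\exp(-\gamma d(e,e_0)/20)$, and let $\phi$ be its minimum over $e\ni s$. These edges are pairwise adjacent, so $0\le\phi_e-\phi\le\gamma\phi_e/20$. Consequently,
$$\sum_{e\ni s}w_eJ_{es}=\sum_{e\ni s}\frac{\alpha_e}{\alpha_{e_0}}(\phi_e-\phi)J_{es}\le\frac\gamma2\,\varepsilon_s(\mu)\sum_{e\ni s}w_e. \tag{9}$$
Summing over $s$ gives
$$\sum_ew_e\Gamma_e\le\sum_ew_e\sum_{c\in[e]}\Big(H(\mu_c)-\frac{B\gamma}2\varepsilon_c(\mu)\Big).$$
For a table with $k$ entries, the Gibbs variational inequality bounds the bracket by
$$\log\big(1+(k-1)\exp(-B\gamma/2)\big)\le k\exp(-B\gamma/2).$$
The three tables in $[e]$ have $m^2+2m\le2m^2$ entries in total. ∎

**Lemma 3 (Edgewise energy inequality).** *Fix an edge $e$. Suppose that (2) holds for $c\in[e]$, and that (3) holds for all messages at the endpoints of $e$. Put*
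$$g^n=\tfrac12\big((\lambda^n)^2-\rho_n(\lambda^{n-1})^2\big)-(\lambda^n-\lambda^*).$$
*There are numbers $\Psi_e^n$, with $\Psi_e^0=4\log m$, such that for all $n\ge1$,*
$$\frac45\sum_{c\in[e]}\varepsilon_c(\mu^n)\ \le\ \Psi_e^n\ \le\ \rho_n\Psi_e^{n-1}+\tau_n\Gamma_e(\mu^n,g^n,\beta/\tau_n).$$

Appendix A proves Lemma 3. We now deduce the theorem.

*Part (a).* By (7b) and induction, $\sum_c\alpha_cu_c^n(x_c)=b_nF(x;\theta)$ for all $x$, where $b_0=0$ and $b_n=\rho_nb_{n-1}+\beta>0$. A consistent configuration maximizes every term on the left, and hence maximizes $F$. This is the invariance argument of Ravikumar et al. (2010).

*Part (b).* Take $\lambda^*$ from Lemma 1, so that $\|g^n_{es}\|_\infty\le5/2$. Fix $e_0$, and set $\Phi^i=\sum_ew_e\Psi_e^i$ and $Z=2m^2\Lambda$. Lemmas 2 and 3 give
$$\Phi^i\le(1-\tau_i)\Phi^{i-1}+\tau_iZ\exp\Big(-\frac{\gamma}{200\tau_i}\Big). \tag{10}$$
Since $\Phi^0\le4\Lambda\log m\le Z$, it follows that $\Phi^i\le Z$ for all $i$.

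Let $n$ satisfy (8), and put $k=\lfloor n/3\rfloor$ and $\ell=\log(25m^2\Lambda)$. For $k<i\le n$,
$$\frac{\ell}{i}\le\frac{L_i}{i}\le\frac{3L_n}n\le\frac\gamma{200L_n}\le\frac{\gamma}{200\ell}.$$
Thus $\tau_i=L_i/i$ in this range, and the exponential in (10) is at most $\exp(-\ell)$. Since $n\ge1200$, we also have
$$\sum_{i=k+1}^n\tau_i\ge\ell\log\frac{n+1}{k+1}\ge\ell.$$
Iterating (10) from $k$ to $n$ yields
$$\Phi^n\le Z\prod_{i=k+1}^n(1-\tau_i)+Z\exp(-\ell)\le2Z\exp(-\ell)=\frac4{25}. \tag{11}$$

All $\Psi^n_e$ are nonnegative and $w_{e_0}=1$. Hence $\varepsilon_c(\mu^n)\le1/5$ for $c\in[e_0]$. Since $e_0$ was arbitrary, this holds for every region.

Finally, if $\varepsilon_c(\mu^n)\le1/3$, then (7c) and $0\le S_c\le2$ imply
$$u_c^n(x_c^*)-u_c^n(x_c)\ge\log2-\beta>0\qquad\text{for }x_c\ne x_c^*. \tag{12}$$
So $x^*_c$ is the unique maximizer of every table $u_c^n$. ∎

### 4.3 Bounds for the exact proximal sequence

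The localization lemma also applies to the double-loop scheme (6). It replaces the unspecified constants in Corollary 1 of Ravikumar et al. (2010) by explicit local ones.

**Theorem 2.** *Suppose that $\theta$ has margin $\gamma$ at $x^*$. Let $\mu^n$ be generated by (6), and put $B=\sum_{i<n}\omega^i$ for $n\ge1$. Then*
$$\max_c\varepsilon_c(\mu^n)\le2m^2\Lambda\exp(-\gamma B/2).$$
*In particular, once $B>(2/\gamma)\log(4m^2\Lambda)$, every table $\mu_c^n$ is uniquely maximized by $x_c^*$.*

The proof is in Appendix B. From that point on, the node, neighborhood and tree roundings of Ravikumar et al. all return $x^*$ with a certificate.

For uniform weights, the inverse temperature on an edge is $B/\alpha$. The value required is $O(\log(m\Lambda)/(\alpha\gamma))$, compared with order $|E|\log(m|E|)/\Delta$ in the work of Lee et al. Note that our node entropies are weighted by degree, while theirs are not.

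### 4.4 An optimal bound for binary models

For two labels, one logarithm in Corollary 1(a) can be removed when a lower bound on the margin is known.

**Theorem 3.** *Every consistent output of Algorithm 2 is a MAP configuration. If $\theta$ has margin $\gamma$ at $x^*$, then the output is consistent and equal to $x^*$ after*
$$\lceil30/\gamma\rceil\,\big\lceil\log(8|E|/\gamma)\big\rceil$$
*FISTA steps.*

Restarting under quadratic growth is standard (Necoara et al., 2019). The work in the proof, given in Appendix C, is to show that $U$ has quadratic growth with a constant of order $\gamma$ on every graph.

### 4.5 Loose relaxations

Because the analysis is local, the margin is needed only near the edge of interest. Lang et al. (2019) gave local stability conditions under which LP optima of Potts models are partly correct. The next result applies to arbitrary potentials and to a finite iterate. It guarantees recovery, but does not supply a certificate.

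**Theorem 4.** *Use uniform weights. Fix $\gamma\in(0,\frac12]$, an edge $e_0$ and an integer $R\ge1$, and let $E_r=\{e:d(e,e_0)\le r\}$. Suppose that some $x^*$ and $\lambda^*$ satisfy (2) on every edge of $E_{R+1}$ and at every endpoint of an edge of $E_R$. Let $n$ satisfy (8) with $|E_R|$ in place of $\Lambda$, and suppose that*
$$2n|E_R|\le\exp(\gamma R/20). \tag{13}$$
*Then every MAP configuration agrees with $x^*$ at both endpoints of $e_0$, and so does the iterate $x^n$ of Algorithm 1.*

On a grid, with the schedule of Corollary 1(b), the conditions on $n$ and $R$ can be met with $R=O(\gamma^{-1}\log(m/\gamma))$ and $n=O(\gamma^{-1}\log^2(m/\gamma))$. The potentials farther away are arbitrary.

*Proof.* The normalization and truncation in Lemma 1 act on one edge at a time, so we may assume (3) on $E_{R+1}$.

Let $x'$ be a MAP configuration, and let $M_r$ count the edges of $E_r$ on which $x'$ differs from $x^*$. For $r<R$, replace $x'$ by $x^*$ at all endpoints of $E_r$, and evaluate the change using $\theta^{\lambda^*}$. By (2), these nodes and the edges of $E_r$ together gain at least $\gamma\alpha M_r$. At most $M_{r+1}-M_r$ other edges change, and each loses at most $\delta_e+4\alpha\le5\alpha$.

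Optimality of $x'$ therefore gives $M_{r+1}\ge(1+\gamma/5)M_r$. If $M_0=1$, then $|E_R|\ge(1+\gamma/5)^R\ge\exp(\gamma R/20)$, contradicting (13). This proves the first claim.

For the second, repeat the proof of Theorem 1(b), summing only over $E_R$. Inequality (9) remains valid at nodes all of whose edges lie in $E_R$. At any other node, every incident edge in $E_R$ has $w_e=\exp(-\gamma R/20)$, and there we use $|J_{es}|\le10$. This adds at most
$$20\beta|E_R|\exp(-\gamma R/20)\le\frac1{10n}$$
to the right side of (10). Hence (11) becomes $\Phi^n\le\frac4{25}+\frac1{10}$. It follows that $\varepsilon_c(\mu^n)<1/3$ for $c\in[e_0]$, and (12) completes the proof. ∎

## 5 Lower bounds

Consider any synchronous distributed algorithm in which each node initially knows $G$, $\gamma$, and the potentials on itself and its incident edges. We allow unbounded messages, unbounded local computation and shared randomness. After $T$ rounds, the output of a node depends only on the randomness and on the inputs of nodes within distance $T$ (Linial, 1992).

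**Theorem 5.** *Let $m\ge2$ and $0<\gamma\le1/96$. In each case below, there is a tree of maximum degree at most three carrying two models with margin $\gamma$ for uniform weights, such that any algorithm that finds the MAP configuration of each with probability greater than $1/2$ needs at least $T$ rounds.*

*(a) For any $M\ge2/\gamma$, the tree has at most $M$ edges, and $T=\lfloor\log_2(\gamma M)\rfloor/(48\gamma)$.*

*(b) The tree is a subgraph of $\mathbb Z^2$, and $T=\lfloor\log_2(1/(48\gamma))\rfloor/(48\gamma)$.*

*Proof.* Let $\ell=\lfloor1/(24\gamma)\rfloor\ge1/(48\gamma)$. Take a complete binary tree of depth $k$, and replace each edge by a path of $\ell$ edges. Put $\theta_e=\mathbb I[x_s=x_t]$ on every edge, so that $\alpha=2$. For a label $b$, put $\theta_s=\mathbb I[x_s=b]$ at the leaves and $\theta_s=0$ elsewhere.

We claim that this model has margin $\gamma$ at the constant configuration $b$. The local polytope of a tree has only integral vertices, so it suffices to check (1) on configurations. Let $S$ be the set of nodes not labeled $b$. Then $\sum_c\alpha_c\varepsilon_c\le12|S|$.

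Consider a connected component of $S$ that contains $j$ branching nodes, meaning nodes with two children in the tree. Counting children shows that the tree leaves in the component and the edges leaving it downward number $j+1$ in total. Each of these costs one unit of objective.

Deleting the two edges below each branching node splits the tree into paths of at most $\ell$ nodes. The component meets at most $2j+1$ of these paths, so it has at most $2\ell(j+1)$ nodes. The total loss is therefore at least $|S|/(2\ell)\ge12\gamma|S|$, which proves the claim.

The models for two different labels $b$ differ only at the leaves, which are at distance $k\ell$ from the root. After fewer than $k\ell$ rounds, the output of the root has the same distribution in both models. It cannot then be correct with probability greater than $1/2$ in both.

For (a), take $k=\lfloor\log_2(\gamma M)\rfloor$. The tree has fewer than $\ell\,2^{k+1}\le M$ edges.

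For (b), take $k=\lfloor\log_2\ell\rfloor$. From each branching node at level $i=0,\dots,k-1$, draw its two paths $2^{k-1-i}$ steps to the left and to the right, and then $\ell-2^{k-1-i}$ steps down. The nodes at level $i$ lie on one row, with spacing $2^{k+1-i}$. The paths are therefore disjoint except at their prescribed endpoints. ∎

Together, Theorems 3 and 5 show that for $\gamma\le1/96$ and $M\ge\gamma^{-2}$, the round complexity of binary MAP problems with margin $\gamma$ and at most $M$ edges is $\Theta(\gamma^{-1}\log M)$.

## 6 Discussion

We have shown that the number of rounds needed to certify a MAP configuration is governed by the margin of the LP and by the volume of the graph at distances of order $1/\gamma$. Closed-form local updates come within one logarithmic factor of algorithms with unlimited computation and bandwidth. For fixed $m$, this holds on general graphs with $|E|\ge\gamma^{-2}$ and on subgraphs of the square lattice.

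We have not removed this factor for $m\ge3$, or from the size-independent bound on grids. In our analysis, one logarithm comes from lowering the temperature and the other from converging at that temperature. We do not know whether short messages force both. The margin can also be very small, in which case Theorem 5 shows that no local method is fast on all instances. Finally, our operation counts assume exact real arithmetic, and we have not optimized the constants.

## A Proof of Lemma 3

Fix $e=\{s,t\}$. In this appendix, a point $z=(\mu,\lambda)$ consists of the three probability tables indexed by $[e]$ and the two messages $\lambda_{es},\lambda_{et}\in[-1,1]^m$. We stack the two endpoints, so that $\lambda$, $a(\mu)$ and $r(\mu)$ lie in $\mathbb R^{2m}$. Write $z^n=(\mu^n,\lambda^n)$ and $z^*=(\mu^*,\lambda^*)$, and put
$$H(\mu)=\sum_{c\in[e]}H(\mu_c),\qquad K(\mu,\mu')=\sum_{c\in[e]}\mathrm{KL}(\mu_c\|\mu'_c),\qquad K_n=K(\mu^n,\mu^{n-1}).$$
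Define
$$\mathcal R(z)=-H(\mu)+\tfrac\beta2\langle a(\mu),\lambda^2\rangle,$$
$$\zeta^n=\beta(a^n-a^{n-1})\lambda^n+\beta(r^n-r^{n-1}),\qquad y^n=\nabla\mathcal R(z^n)-(0,\zeta^n),$$
$$\mathcal E_n(z)=\mathcal R(z)-\mathcal R(z^n)-\langle y^n,z-z^n\rangle+\tfrac25K_n .$$
The gradient exists because $\mu^n>0$. We take $\Psi_e^n=\mathcal E_n(z^*)$.

By (3), $\mathcal R(z^*)=0$. Moreover $K_0=0$, the table components of $y^0$ are constant, and its message component vanishes. Hence $\Psi_e^0=H(\mu^0)=4\log m$.

### A.1 A lower bound on the energy

We claim that for all $z$ and all $n\ge0$,
$$\mathcal E_n(z)\ge\tfrac45K(\mu,\mu^n). \tag{14}$$

For scalars $p,p'\ge0$, $|\xi|\le2$ and $b>0$,
$$|p-p'||\xi|\le\Big((\sqrt p-\sqrt{p'})^2+2\sqrt p\,|\sqrt p-\sqrt{p'}|\Big)|\xi|\le\Big(2+\frac1b\Big)(\sqrt p-\sqrt{p'})^2+bp\,\xi^2 .$$
For probability vectors, $\sum_j(\sqrt{p_j}-\sqrt{p_j'})^2$ is at most the KL divergence in either order. Also, marginalization does not increase the KL divergence.

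Let $W(\mu')\in\mathbb R^{2m}$ have block $|\mu'_s-\mu^n_s|+|q_{es}(\mu')-q_{es}(\mu^n)|$ at $s$, and similarly at $t$. Apply the scalar inequality to the four pairs of distributions involved. Since the edge table is used twice, we obtain for $\|\xi\|_\infty\le2$
$$\langle W(\mu'),|\xi|\rangle\le\Big(4+\frac2b\Big)\min\{K(\mu',\mu^n),K(\mu^n,\mu')\}+b\langle a^n,\xi^2\rangle. \tag{15}$$

Now set $\xi=\lambda-\lambda^n$ and $Q=\langle a^n,\xi^2\rangle$. Expanding the definition gives
$$\mathcal E_n(z)=K(\mu,\mu^n)+\tfrac\beta2Q+\tfrac\beta2\big\langle a(\mu)-a^n,\lambda^2-(\lambda^n)^2\big\rangle+\langle\zeta^n,\xi\rangle+\tfrac25K_n .$$
By (15) with $b=1/4$, the third term is at least
$$-\beta\langle W(\mu),|\xi|\rangle\ge-12\beta K(\mu,\mu^n)-\tfrac\beta4Q.$$
By (15) with $b=1/8$, the fourth term is at least
$$-2\beta\langle W(\mu^{n-1}),|\xi|\rangle\ge-40\beta K_n-\tfrac\beta4Q.$$
Since $40\beta=2/5$ and $1-12\beta\ge4/5$, this proves (14).

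Taking $z=z^*$ and using $-\log\mu_c^n(x^*_c)\ge\varepsilon_c(\mu^n)$ gives the first inequality of the lemma.

### A.2 The one-step inequality

Fix $n\ge1$, write $\rho=\rho_n$ and $\tau=\tau_n$, and let
$$T=\langle y^n-\rho y^{n-1},\ z^n-z^*\rangle .$$
The definition of $\mathcal E_n$, together with $\mathcal R(z^*)=0$, gives
$$\langle y^n,z^n-z^*\rangle=\mathcal R(z^n)+\Psi_e^n-\tfrac25K_n,$$
$$\langle y^{n-1},z^n-z^*\rangle=\mathcal R(z^n)+\Psi_e^{n-1}-\mathcal E_{n-1}(z^n).$$
By (14) and $\rho\ge\frac12$, we have $\rho\,\mathcal E_{n-1}(z^n)\ge\frac25K_n$. Also $\mathcal R(z^n)\ge-H(\mu^n)$. Therefore
$$T\ge\Psi_e^n-\rho\Psi_e^{n-1}-\tau H(\mu^n). \tag{16}$$

We now bound $T$ from above, one component at a time.

*Messages.* The message component of $y^n$ is
$$\beta a^n\lambda^n-\zeta^n=\beta(a^{n-1}\lambda^n-r^n+r^{n-1}).$$
That of $y^n-\rho y^{n-1}$ is therefore $\beta(a^{n-1}\lambda^n-v^n-r^n)$. Since $\|\lambda^*\|_\infty\le1$, the projection in (7a) gives $(a^{n-1}\lambda^n-v^n)(\lambda^n-\lambda^*)\le0$ entrywise. The contribution to $T$ is thus at most
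$$-\beta\langle\lambda^n-\lambda^*,r^n\rangle. \tag{17}$$

*Edge table.* By (7c), the $\mu_e$-component of $y^n$ is $u_e^n$ up to an additive constant. Constants do not contribute, because the entries of $\mu_e^n-\mu_e^*$ sum to zero. By (7b) and (2), the contribution is
$$\frac{\beta}{\alpha_e}\langle\theta_e^{\lambda^n},\mu^n_e-\mu^*_e\rangle\le-\beta\gamma\,\varepsilon_e(\mu^n)-\beta\sum_{s\in e}\langle\lambda^n_{es}-\lambda^*_{es},\ q_{es}(\mu^n)-\mu_s^*\rangle. \tag{18}$$

*Node tables.* Up to a constant, the $\mu_s$-component of $y^n$ is
$$u^n_s+\tfrac\beta2\big((\lambda^n_{es})^2-S_s(\lambda^n)\big).$$
By (7b) and the definition of $g^n$, that of $y^n-\rho y^{n-1}$ is, again up to a constant,
$$\beta\big(\theta_s^{\lambda^*}/\alpha_s+\lambda^n_{es}-\lambda^*_{es}+g^n_{es}-\bar g^n_s\big).$$
By (2), the contribution of each endpoint $s$ is at most
$$-\beta\gamma\,\varepsilon_s(\mu^n)+\beta\langle\lambda^n_{es}-\lambda^*_{es},\ \mu_s^n-\mu_s^*\rangle+\beta J_{es}. \tag{19}$$

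Add (17), (18), and (19) for both endpoints. The explicit terms in $\lambda^n-\lambda^*$ cancel, because $r^n_{es}=\mu^n_s-q_{es}(\mu^n)$. Hence
$$T\le-\beta\gamma\sum_{c\in[e]}\varepsilon_c(\mu^n)+\beta\sum_{s\in e}J_{es}.$$
Combining this with (16) gives the second inequality of the lemma. ∎

## B Proof of Theorem 2

The iterates (6) are strictly positive, since $\mathbb L(G)$ contains a positive point and the entropy has infinite slope at zero. Write $\mu=\mu^n$. Summing the Lagrangian conditions of the first $n$ steps gives messages $\lambda$ with
$$\log\mu_c=(B/\alpha_c)\,\theta_c^\lambda+\text{constant}\qquad\text{for every }c. \tag{20}$$

Marginalizing (20) on $e=\{s,t\}$ and using $q_{es}(\mu)=\mu_s$, we obtain
$$\lambda_{es}(j)+\frac1B\log\mu_s(j)=\frac1B\log\sum_k\exp\Big(B\Big[\frac{\theta_e(j,k)}{\alpha_e}-\lambda_{et}(k)\Big]\Big)+\text{constant}.$$
As a function of $j$, the right side has oscillation at most $\delta_e/\alpha_e\le1/2$. Hence
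$$\lambda_{es}=\eta_{es}-B^{-1}\log\mu_s+\text{constant},\qquad\|\eta_{es}\|_\infty\le\tfrac14. \tag{21}$$

Take the inner product of (20) with $\mu_c-\mu_c^*$ and sum over $c\in[e]$. With $\lambda^*$ from Lemma 1, condition (2) yields
$$\sum_{c\in[e]}-\log\mu_c(x_c^*)\le\sum_{c\in[e]}\big(H(\mu_c)-B\gamma\varepsilon_c(\mu)\big)+B\sum_{s\in e}\big\langle(\bar\lambda_s-\bar\lambda_s^*)-(\lambda_{es}-\lambda^*_{es}),\ \mu_s-\mu_s^*\big\rangle .$$

The term $B^{-1}\log\mu_s$ in (21) is common to all edges at $s$, so it cancels in the last sum. The right side therefore equals $\Gamma_e(\mu,\lambda^*-\eta,B)$, where $\|\lambda^*-\eta\|_\infty\le5/4$. The left side is at least $\sum_{c\in[e]}\varepsilon_c(\mu)\ge0$.

Multiply by $w_e$, sum over $e$, and apply Lemma 2. Keeping only the term $e=e_0$ on the left proves the bound, since $e_0$ is arbitrary. For the stated range of $B$, it gives $\mu_c(x_c^*)>1/2$ for all $c$. ∎

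## C Proof of Theorem 3

If $x$ is consistent, then every $y\in[-1,1]^V$ satisfies
$$P(y)\le\langle h-A^\top f^\circ,y\rangle\le\langle h-A^\top f^\circ,x\rangle=P(x).$$
This proves the first claim.

For the second, the change of variables $y_s\mapsto x_s^*y_s$ and $f_{(s,t)}\mapsto x^*_sf_{(s,t)}$ lets us assume that $x^*=\mathbf 1$. Let $E_-=\{e:\sigma_e=-1\}$. A direct calculation gives, for $f\in\mathcal F$,
$$\operatorname{gap}(f):=U(f)-P(\mathbf 1)=\sum_s\alpha_s\big(\psi(z_s(f))-z_s(f)\big)+2\sum_{e\in E_-}(\kappa_e-f_e). \tag{22}$$
Writing $b=\nu-z$, we have
$$\psi(z)-z=\begin{cases}0,&b\le0,\\ b^2/(2\nu),&0\le b\le2\nu,\\ 2(b-\nu),&b\ge2\nu.\end{cases} \tag{23}$$
In particular, all terms in (22) are nonnegative.

Any $y\in[-1,1]^V$ is the vector of node means of a point of $\mathbb L(G)$ whose objective is $P(y)$, up to the fixed constant. To construct it, couple $X_s$ and $\sigma_eX_t$ maximally on each edge. So (1) implies that $\mathbf 1$ maximizes
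$$P(y)-2\nu\sum_s\alpha_sy_s=\min_{f\in\mathcal F}\sum_s\alpha_s\big(z_s(f)-2\nu\big)y_s$$
over the cube. By the minimax theorem, there is a saddle point $(\mathbf 1,f^*)$. It satisfies
$$z_s(f^*)\ge2\nu\ \text{ for all }s,\qquad f^*_e=\kappa_e\ \text{ for }e\in E_-. \tag{24}$$
Thus $\operatorname{gap}(f^*)=0$, and $P(\mathbf 1)=\min_{\mathcal F}U$.

**Lemma 4 (Quadratic growth).** *For every $f\in\mathcal F$, there is a minimizer $f'$ of $U$ on $\mathcal F$ with $\|f'-f\|^2\le5\operatorname{gap}(f)/\nu$.*

*Proof.* Obtain $f^\circ$ from $f$ by setting $f^\circ_e=\kappa_e$ on $E_-$. Since $\psi$ is $1$-Lipschitz and $2\kappa_e\le\alpha/2$, equation (22) gives
$$\operatorname{gap}(f^\circ)\le2\operatorname{gap}(f),\qquad\|f^\circ-f\|^2\le\operatorname{gap}(f)/4. \tag{25}$$

For $e\notin E_-$, put $\pi_e=|f_e^*-f_e^\circ|\le\alpha/2$. Moving $f_e^\circ$ to $f_e^*$ raises $\alpha_sz_s$ by $\pi_e$ at one endpoint $e^+$ and lowers it by $\pi_e$ at the other endpoint $e^-$. All edge sums in the rest of this proof are over $e\notin E_-$.

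Let $b_s=\nu-z_s(f^\circ)$. Let $V^*$ be the minimum of $\frac12\sum_e\pi_e\xi_e^2$ over $\xi_e\in[0,1]$, subject to
$$\sum_{e:e^+=s}\pi_e\xi_e-\sum_{e:e^-=s}\pi_e\xi_e\ge\alpha_sb_s\qquad\text{for all }s. \tag{26}$$
By (24), the left side of (26) is at least $\alpha_s(b_s+\nu)$ when $\xi\equiv1$. The program is thus strictly feasible, and duality gives
$$V^*=\max_{v\ge0}\ \min_{\xi}\Big\{\sum_s\alpha_sb_sv_s+\sum_e\pi_e\Big(\frac{\xi_e^2}2-\xi_e(v_{e^+}-v_{e^-})\Big)\Big\}.$$

We bound the inner minimum by testing with a truncated square, in the spirit of the proof of Cheeger's inequality. Let $\chi(0)=0$ and $\chi'(v)=\min\{1,\nu v\}$ for $v\ge0$. Then $\chi$ is convex and $\chi'(v)^2\le2\nu\chi(v)$. Choose $\xi_e=\chi'(v_{e^+})$. This choice gives
$$\sum_e\pi_e\frac{\xi_e^2}{2}\le\frac\nu2\sum_s\alpha_s\chi(v_s).$$
By convexity and the bound on (26) at $\xi\equiv1$, it also gives
$$\sum_e\pi_e\xi_e(v_{e^+}-v_{e^-})\ge\sum_e\pi_e\big(\chi(v_{e^+})-\chi(v_{e^-})\big)\ge\sum_s\alpha_s(b_s+\nu)\chi(v_s).$$
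Hence
$$V^*\le\sum_s\alpha_s\max_{v\ge0}\Big\{b_s\big(v-\chi(v)\big)-\frac\nu2\chi(v)\Big\}.$$

The function $v-\chi(v)$ lies in $[0,1/(2\nu)]$ and is constant for $v\ge1/\nu$. For $v\le1/\nu$, we have $\chi(v)=\nu v^2/2$. Each maximum is therefore zero if $b_s\le0$, and at most $\min\{b_s^2/\nu^2,\ b_s/(2\nu)\}$ otherwise. Comparing with (23) and using (25),
$$V^*\le\frac2\nu\operatorname{gap}(f^\circ)\le\frac4\nu\operatorname{gap}(f).$$

For a minimizing $\xi$, put $f'_e=f_e^\circ+\xi_e(f_e^*-f_e^\circ)$ off $E_-$, and $f'_e=\kappa_e$ on $E_-$. Then $f'\in\mathcal F$, and $z_s(f')\ge\nu$ for all $s$ by (26). So $\operatorname{gap}(f')=0$. Moreover,
$$\|f'-f^\circ\|^2=\sum_e\pi_e^2\xi_e^2/\alpha\le V^*.$$
The triangle inequality, (25) and $\nu\le1/8$ finish the proof. ∎

The derivative $\psi'$ is $(1/\nu)$-Lipschitz, and Cauchy–Schwarz gives $\sum_s(A^\top f)_s^2/\alpha_s\le2\|f\|^2$. So $U$ has an $L$-Lipschitz gradient with $L=2/\nu$.

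Theorem 4.4 of Beck and Teboulle (2009) states that $k$ steps of FISTA with step size $1/L$, started at $f$, give objective error at most $2L\|f-f'\|^2/(k+1)^2$ for any minimizer $f'$. By Lemma 4, each epoch therefore multiplies the gap by at most
$$\frac{20}{\nu^2(30/\gamma)^2}=\frac{320}{900}<\exp(-1).$$

Initially, $\operatorname{gap}(0)=U(0)-U(f^*)\le2\sum_e\kappa_e\le\alpha|E|/2$. After $\lceil\log(8|E|/\gamma)\rceil$ epochs, we thus have $\operatorname{gap}(f)<\alpha\nu/4$. By (25), also $\operatorname{gap}(f^\circ)<\alpha\nu/2$.

By (23), any node with $z_s\le0$ would contribute at least $\alpha\nu/2$ to the gap. Hence $z(f)>0$ and $z(f^\circ)>0$. The algorithm therefore rounds to $x=\mathbf 1$, constructs this same $f^\circ$, and finds $x$ consistent. ∎

## References

S. Agmon. *Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations*. Princeton University Press, 1982.

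D. Applegate, O. Hinder, H. Lu, and M. Lubin. Faster first-order primal-dual methods for linear programming using restarts and sharpness. *Mathematical Programming*, 2023. arXiv:2105.12715.

A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sciences*, 2(1):183–202, 2009.

J. V. Burke and M. C. Ferris. Weak sharp minima in mathematical programming. *SIAM J. Control and Optimization*, 31(5):1340–1359, 1993.

A. Chambolle and T. Pock. A first-order primal-dual algorithm for convex problems with applications to imaging. *J. Mathematical Imaging and Vision*, 40:120–145, 2011.

L. Ding and A. L. Wang. Sharpness and well-conditioning of nonsmooth convex formulations in statistical signal recovery. arXiv:2307.06873, 2023.

A. Jambulapati, Y. Jin, A. Sidford, and K. Tian. Regularized box-simplex games and dynamic decremental bipartite matching. In *ICALP*, 2022. arXiv:2204.12721.

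A. Jambulapati, A. Sidford, and K. Tian. A direct $\tilde O(1/\epsilon)$ iteration parallel algorithm for optimal transport. In *NeurIPS*, 2019.

H. Lang, D. Sontag, and A. Vijayaraghavan. Block stability for MAP inference. In *AISTATS*, 2019. arXiv:1810.05305.

J. N. Lee, A. Pacchiano, P. Bartlett, and M. I. Jordan. Accelerated message passing for entropy-regularized MAP inference. In *ICML*, 2020. arXiv:2007.00699.

J. N. Lee, A. Pacchiano, and M. I. Jordan. Convergence rates of smooth message passing with rounding in entropy-regularized MAP inference. In *AISTATS*, 2020. arXiv:1907.01127.

N. Linial. Locality in distributed graph algorithms. *SIAM J. Computing*, 21(1):193–201, 1992.

Y. Malitsky and M. K. Tam. A forward-backward splitting method for monotone inclusions without cocoercivity. *SIAM J. Optimization*, 30(2):1451–1472, 2020.

I. Necoara, Y. Nesterov, and F. Glineur. Linear convergence of first order methods for non-strongly convex optimization. *Mathematical Programming*, 175:69–107, 2019.

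Y. Nesterov. Smooth minimization of non-smooth functions. *Mathematical Programming*, 103:127–152, 2005.

D. Průša and T. Werner. Universality of the local marginal polytope. *IEEE Trans. PAMI*, 37(4):898–904, 2015.

P. Ravikumar, A. Agarwal, and M. J. Wainwright. Message-passing for graph-structured linear programs: Proximal methods and rounding schemes. *JMLR*, 11:1043–1080, 2010. Statement numbers refer to the technical report of October 2008.

P. Rebeschini and S. Tatikonda. Locality in network optimization. *IEEE Trans. Control of Network Systems*, 2019. arXiv:1509.06246.

J. Sherman. Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow. In *STOC*, 2017.

S. Shin, M. Anitescu, and V. M. Zavala. Exponential decay of sensitivity in graph-structured nonlinear programs. *SIAM J. Optimization*, 2022. arXiv:2101.03067.

M. J. Wainwright, T. S. Jaakkola, and A. S. Willsky. MAP estimation via agreement on trees: Message-passing and linear programming. *IEEE Trans. Information Theory*, 51(11):3697–3717, 2005.

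J. Weed. An explicit analysis of the entropic penalty in linear programming. In *COLT*, 2018.
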